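# Size–Delay Trade-offs for the Exact Simulation of Interval Markov Chain States by Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard translation of an interval Markov chain into a Markov decision process (MDP) can give a state exponentially many actions. We study how far auxiliary states reduce this cost, when a state is replaced by an MDP that produces exactly the same distributions over its successors. For the state with an even number $n$ of intervals $[0,2/n]$, and for each fixed $k$, the optimal size of a $k$-step simulation is $2^{\Theta(n^{1/k}\log^{1-1/k}n)}$. The lower bound holds even if the MDP has cycles and must finish within $k$ steps only with constant probability. Some states with $O(n)$-bit endpoints are harder: finishing surely within $k$ steps requires size $2^{\Omega((n^2/\log n)^{1/(k+1)})}$. At this precision the bound is optimal up to one step and logarithmic factors in the exponent. In the worst case, polynomial size requires $\Omega(\log n)$ steps, and $O(\log n)$ steps suffice. The upper bounds extend to open intervals if open segments of distributions are admitted as actions.

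## 1 Introduction

Probabilistic models are often built from estimates, so that a transition probability is known only to lie in some range. *Interval Markov chains* (IMCs) [15] label each transition with such a range, and *open* IMCs [6] allow the range to exclude its endpoints. Under the interval Markov decision process semantics, a scheduler picks a distribution that respects the intervals each time a state is visited.

A natural way to analyse an IMC is to turn it into a finite MDP. For closed intervals, one can give each state one action for every vertex of its polytope of distributions [18, 7]. For qualitative reachability in open IMCs, Sproston [20] uses an MDP with one action for every possible support. Both MDPs can be exponentially large. Sproston therefore obtains polynomial-time algorithms by evaluating predecessor operators on the intervals themselves, and leaves quantitative properties as future work. An exact MDP that was small, and that took few steps per IMC transition, would allow MDP methods to be reused without such adaptations. We show how far these two aims are compatible.

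Consider a state with four successors, each with interval $[0,\frac12]$. Its polytope has six vertices, but the first step of a simulation needs only three actions. One is uniform on $\{1,2\}$, and one is uniform on $\{3,4\}$. The third moves with probability $\frac12$ to each of two auxiliary states, where the scheduler picks a successor from $\{1,2\}$ or from $\{3,4\}$, respectively. We call such an MDP a *gadget*, and the number of steps it takes its *delay*. Delay matters because it multiplies the horizon of every step-bounded computation.

In this example the auxiliary states divide the successors between them. A general gadget may use overlapping parts, arbitrary real probabilities and cycles. Our first lower bound shows that, for the state $U_n$ with $n$ intervals $[0,2/n]$, these freedoms save at most a constant factor in the exponent when the delay is fixed. Our second shows that precise endpoints make a state substantially harder if the delay must be bounded surely, although they have little effect if it is bounded in the mean.

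The table gives the logarithm of the optimal size, up to constant factors, for fixed $k$ and $d$. *Precision $L$* means that the endpoints have a common denominator at most $2^L$. The lower bounds hold for infinitely many $n$.

| States | Delay | Lower bound | Upper bound |
|---|---|---|---|
| $U_n$ | sure $k$, or mean $d\in[k,k+1)$ | $n^{1/k}\log^{1-1/k}n$ | $n^{1/k}\log^{1-1/k}n$ |
| worst case, precision $n^{O(1)}$ | mean $d\in(k,k+1)$ | $n^{1/k}$ | $n^{1/k+o(1)}$ |
| worst case, precision $O(n)$ | sure $k$ | $n^{2/(k+1)-o(1)}$ | $n^{2/k+o(1)}$ |
| worst case, any precision | sure $k\ge2$ | $n^{2/(k+1)-o(1)}$ | $n^{2/(k-1)+o(1)}$ |

The lower bounds are the main contribution, and they use only closed intervals. The upper bounds combine standard devices and serve to show how sharp the lower bounds are.

Section 2 defines gadgets. Sections 3 and 4 present the lower bounds, and Section 5 the upper bounds. Proofs are in the appendix.

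*Related work.* Reachability probabilities of closed IMCs can be computed in polynomial time without building an MDP [8]. Constructions that enumerate vertices nevertheless remain in use [1].

The best earlier bound that we know to apply to our question comes from Boolean complexity. If all paths of a gadget for $U_n$ have length at most $k$, its graph yields a monotone circuit of depth $2k$ for majority. Boppana's theorem [4] then gives size $2^{\Omega(n^{1/(2k-1)})}$. This route cannot give a larger power of $n$ [16], and it does not cover mean delay.

The closest result in form is due to Hrubeš and Yehudayoff [14]. They prove a bound of $2^{\Omega(n^{1/k})}$ for multilinear homogeneous formulas of product depth $k$ that compute the middle elementary symmetric polynomial. Multilinearity makes the factors of a product use disjoint variables, an assumption that is unavailable for gadgets.

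Acyclic gadgets are also a form of monotone maxout network. Hertrich and Loho [12] bound the size of such networks by extension complexity, which is only $O(n)$ for an IMC state. Hertrich and Stargalla [13] prove exponential size bounds for directed spanning trees and bipartite matchings. Depth bounds such as those of [2] count binary convex hulls, whereas one MDP step may choose among arbitrarily many actions.

## 2 Open Interval Markov Chains and Gadgets

**Preliminaries.** We write $[n]=\{1,\dots,n\}$, and logarithms are to base 2. For $v\in\mathbb R^n$ and $S\subseteq[n]$, let $v(S)=\sum_{i\in S}v_i$, and let $v|_S$ be $v$ with its entries outside $S$ set to zero. The indicator vector of $S$ is $\mathbf 1_S$, and $\mathbf 1$ is an all-ones vector.

**Interval Markov chains.** An open IMC is a finite directed graph whose edges carry subintervals of $[0,1]$ with rational endpoints. Each endpoint may be included or excluded. We consider one state $s$, and number its successors $1,\dots,n$. An *assignment* for $s$ is a distribution on $[n]$ whose $i$-th entry lies in the interval of the $i$-th edge, for all $i$. We assume that an assignment exists.

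**Gadgets.** A *gadget* $G$ has finitely many states, including terminal *exits* $1,\dots,n$ and an *entry* that is not an exit. Each non-exit state has a finite, non-empty set of *actions*. An action is a set

$$a=\{\lambda\mu+(1-\lambda)\mu' : 0<\lambda<1\},$$

where $\mu,\mu'$ are distributions over states, with real probabilities. The action is *ordinary* if $\mu=\mu'$. A gadget with only ordinary actions is a finite MDP; the other actions are there to accommodate open intervals. All distributions in $a$ have the same support, written $\mathrm{succ}(a)$. The *size* of $G$ is $|G|=\sum_a|\mathrm{succ}(a)|$.

After each finite path, a *scheduler* chooses an available action $a$ and a distribution $\mu\in a$. It may randomise over finitely many such choices. Let $\tau$ be the number of steps until an exit is reached. A scheduler is *proper* if $\tau<\infty$ almost surely. It then *produces* a distribution on $[n]$, namely the distribution of the exit reached.

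**Representation and delay.** The gadget $G$ *represents* $s$ if the distributions produced from its entry are exactly the assignments for $s$. Such a gadget has:

- *sure delay $k$* if every assignment is produced by some scheduler with $\Pr(\tau\le k)=1$;
- *mean delay $d$* if every assignment is produced by some scheduler with $\mathbb E[\tau]\le d$.

These definitions ignore slow and improper schedulers, which only strengthens the lower bounds. In our constructions, all schedulers meet the delay bounds.

*Remark 1.* Let $s$ have closed intervals, and let $G$ be a finite MDP all of whose schedulers are proper. Suppose that $G$ and $s$ give the same maximum reachability probability, whatever the probabilities of reaching the target from the successors. Then their two polytopes of distributions have the same support function, so $G$ represents $s$. Representation is thus what is needed for a replacement to be correct in every context.

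**Tight sets.** Suppose that the intervals of $s$ are $[0,u_1],\dots,[0,u_n]$. A set $S\subseteq[n]$ is *tight* if $u(S)=1$. In that case $u|_S$ is an assignment. Tight sets are the borderline case of the valid edge sets of [20].

Let $G$ represent $s$. For a state $g$ of $G$, let $m^g_i$ be the supremum of the probability of exit $i$ over proper schedulers from $g$, or $0$ if there are none. For an action $a$, let $M_a$ be the matrix with rows $m^{g'}$, for $g'\in\mathrm{succ}(a)$. These objects depend only on $G$.

**Lemma 1.** *Let $S$ be tight, and let a scheduler produce $u|_S$. Let $h$ be a finite path of positive probability that ends in $g$. Conditional on $h$, the exit distribution is $m^g|_S$. If the scheduler chooses $(a,\mu)$ after $h$ with positive probability, then*

$$M_a\mathbf 1_S=\mathbf 1\qquad\text{and}\qquad m^g|_S=\sum_{g'\in\mathrm{succ}(a)}\mu(g')\,m^{g'}|_S .$$

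An action can therefore be used only for those tight sets that solve a fixed linear system. Both lower bounds start from this observation.

## 3 Lower Bounds: Uniform Intervals

For even $n\ge4$, let $U_n$ be the state with $n$ intervals $[0,2/n]$. Its tight sets are the sets of size $n/2$. The aim of this section is the following result.

**Theorem 1.** *Let $G$ represent $U_n$.*

*(a) Fix an integer $k\ge1$ and $\varepsilon>0$. If every assignment is produced by some scheduler with $\Pr(\tau\le k)\ge\varepsilon$, then*
$$\log|G|=\Omega\big(n^{1/k}\log^{1-1/k}n\big).$$
*In particular, this holds if $G$ has a fixed mean delay $d<k+1$.*

*(b) If $|G|\le n^c$, where $2\le c\le n$, and $G$ has mean delay $d$, then $d=\Omega(\log n/\log c)$, with an absolute constant.*

**Systems with many solutions.** In a small gadget, the actions used for a typical tight set must also be usable for many other tight sets. Two known estimates then restrict their matrices. The first is due to Odlyzko [17]. The second is a form of Halász's inequality [11]; see also [9].

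**Lemma 2.** *Let $M$ be a real matrix with $n$ columns, let $b$ be a vector, and let $z$ be uniform on $\{0,1\}^n$.*

*(a) $\Pr(Mz=b)\le2^{-\operatorname{rank}M}$.*

*(b) Let $\ell\ge2$ be even. If $M$ has $\ell$ disjoint sets of $r$ linearly independent columns, then $\Pr(Mz=b)\le\ell^{-r/2}$.*

**The probability of an early exit.** An action of low rank may have very many successors. However, a few of them can be reweighted to give the same exit distribution, without lowering the probability of an early exit. Repeating this for $k$ steps bounds $\Pr(\tau\le k)$ by the total probability of a small set of exits.

**Proposition 1.** *Let $G$ represent $U_n$, and put $R=\log(2\sqrt n\,|G|)$. Let $\ell,r\ge2$ be integers such that $\ell$ is even and $\ell^{r/2}\ge2^R$. There is an assignment such that every scheduler producing it satisfies*

$$\Pr(\tau\le k)\le\frac2n\,(R+2\ell)\,r^{k-1}\qquad\text{for all }k\ge1 .$$

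Theorem 1 follows by taking $\ell$ close to $R$ for part (a), and close to $\sqrt n$ for part (b).

## 4 Lower Bounds: Precise Endpoints

The argument of Section 3 counts exits, so it stops giving information once $R^k$ exceeds $n$. We now continue up to about $R^{k+1}=n^2$, by also measuring the arithmetic complexity of the vectors $m^g$.

**Theorem 2.** *There is a constant $\gamma>0$ such that, for infinitely many $n$, some state with $n$ successors, closed intervals and precision $O(n)$ has the following property. For all $k\ge1$, every gadget $G$ that represents it with sure delay $k$ satisfies*

$$\log(3|G|)\ge\gamma\,\big(n^2/\log n\big)^{1/(k+1)}.$$

**The weights.** We use weights that have exponentially many subset sums, but that are determined up to scale by short integer relations. Most of what we need from the relations comes from the checks of an expander code [19], read over the integers.

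**Lemma 3.** *There are constants $\Delta\in\mathbb N$ and $\delta\in(0,\frac12)$ such that the following holds for infinitely many $N$. There are a set $V$ with $N/2\le|V|\le N$, positive integers $w_x\le2^{O(N)}$ for $x\in V$, and a family $F$ of non-zero vectors in $\mathbb Z^V$, such that:*

1. *$F$ spans the orthogonal complement of $w$. Moreover, $\sum_x|f_x|\le\Delta$ for each $f\in F$, and $\sum_f|f_x|\le\Delta$ for each $x\in V$.*
2. *At least $N/2$ of the weights form a geometric progression with ratio $2$.*
3. *If $v\in\mathbb R^V$ has at most $\delta N$ non-zero entries, then each entry of $v$ is an integer combination of the numbers $f\cdot v$, for $f\in F$. The absolute values of the coefficients sum to at most $N^{O(1)}$.*

**The state and its random tight set.** Let $B=\Delta+2$. For each $x\in V$, take a *block* of $B$ successors $(x,1),\dots,(x,B)$, each of weight $w_x$. Thus $n=B|V|=\Theta(N)$.

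Give block $x$ also $B$ *slots*: an *in-slot*, an *out-slot*, $|f_x|$ slots belonging to $f$ for each $f\in F$, and unused slots as necessary. Make the following independent choices:

- for each $x$, a uniform bijection $\pi_x$ from the slots of block $x$ to its successors;
- for each $f\in F$, a fair bit $\xi_f$.

Select all in-slots. For each $f$, select its slots in blocks with $f_x>0$ if $\xi_f=1$, and its slots in blocks with $f_x<0$ otherwise. Let $S$ be the set of successors that occupy selected slots.

Because $f\cdot w=0$, the total weight $T$ of $S$ does not depend on the random choices. Give successor $(x,j)$ the interval $[0,w_x/T]$. This is the state of Theorem 2. It has precision $O(n)$. The set $S$ is always tight and meets every block.

**Vectors with few generators.** The *width* of a vector in $\mathbb R^n$ is the number of blocks on which it is not identically zero. A vector is *$(h,K)$-generated* if there are at most $h$ reals such that each entry is an integer combination of them, with coefficients in $[-K,K]$. A real linear combination of an $(h_1,K)$-generated vector and an $(h_2,K)$-generated vector is $(h_1+h_2,K)$-generated.

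**Lemma 4.** *There are a constant $C\ge1$ and an integer $K=N^{O(1)}$ with the following property. Let $R\ge1$, and let $M$ be a real matrix such that $\Pr(M\mathbf 1_S=\mathbf 1)>2^{-R}$. Then $\operatorname{rank}M\le CR$, and every vector of width at most $\delta N$ in the row space of $M$ is $(CR,K)$-generated.*

The proof uses maximal families with distinct subset sums, a standard tool of inverse Littlewood–Offord theory [21].

To obtain Theorem 2, we take $R$ close to $\log|G|$ and expand the gadget into a tree of degree $O(R)$. This writes $u|_S$ as a combination of $O(R)^k/N$ vectors of small width, each with $O(R)$ generators. The geometric progression forces $\Omega(N/\log N)$ generators in total.

## 5 Upper Bounds

In this section intervals may be open, half-open or closed.

**Theorem 3.** *Let $s$ have $n\ge2$ successors and precision $L\ge\log n$, and let $k\ge1$ be an integer. Then $s$ is represented by acyclic gadgets with:*

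*(a) sure delay $k$ and size $L\cdot n^{O((nL)^{1/k})}$;*

*(b) sure delay $k+1$ and size $n^{O((n^2\log n)^{1/k})}$;*

*(c) mean delay $k+1/n$ and size $L\cdot n^{O((n\log n)^{1/k})}$;*

*(d) sure delay $k$ and size $2^{O(n^{1/k}\log^{1-1/k}n)}$, if $s=U_n$.*

*The constants are absolute. If the intervals of $s$ are closed, all actions are ordinary.*

**Tokens and trees.** For $u\ge0$ and $0\le b\le u([n])$, let

$$P(u,b)=\{x\in\mathbb R^n : 0\le x\le u,\ x([n])=b\}.$$

Suppose that $u$ and $b>0$ are integral. We use the familiar binary splitting of bounded knapsack items. Write $u_i=(2^t-1)+e$ with $0\le e<2^t$. Give successor $i$ *tokens* of weights $1,2,\dots,2^{t-1}$, and one token for each power of two in the binary expansion of $e$. The subset sums of these tokens are exactly $0,\dots,u_i$.

List the tokens of all successors in order of non-decreasing weight. Only a small carry then has to be tracked along the list, as in monotone circuits for weighted threshold functions [3].

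**Lemma 5.** *Consider an ordered tree with an internal root, whose leaves are the tokens in this order. There is an acyclic gadget with ordinary actions that produces exactly $P(u,b)/b$, and such that:*

1. *each step descends one edge of the tree;*
2. *a run ends at a given token of weight $\omega$ with probability at most $\omega/b$;*
3. *a node with $r$ children contributes at most $(4n)^{r+1}$ actions, or at most $4n\,2^r$ if its children are all leaves, and each of these actions has at most $r$ successors.*

**Removing the dependence on precision.** The next lemma is in the spirit of weight reduction for linear inequalities [10]. Sums of polytopes are Minkowski sums.

**Lemma 6.** *We can write $P(u,b)=\sum_{t}\lambda_tP(u^t,b^t)$ with at most $n+1$ terms, where $\lambda_t>0$ and each $(u^t,b^t)$ is integral with entries at most $n^{n/2}$.*

**Open intervals.** Let $D$ be a common denominator of the endpoints of $s$. Let $P_0$ be the set of assignments after closing all intervals. Let $P_1$ be the set of assignments after moving each excluded endpoint inwards by $1/(nD)$ and including it.

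**Lemma 7.** *The set of assignments for $s$ is $\{\lambda x+(1-\lambda)y : x\in P_0,\ y\in P_1,\ 0<\lambda<1\}$.*

Theorem 3 follows from these lemmas by choosing suitable trees. Together with Theorem 1, it determines the worst-case delay up to a constant factor.

**Corollary 1.** *There is a constant $c_0$ such that the following holds for even $n$ and $c_0\le c\le n$. The least delay with which every state with $n$ successors can be represented in size $n^c$ is $\Theta(\log n/\log c)$. This is true for both sure and mean delay.*

## 6 Conclusion

No fixed number of steps removes the blow-up in the exact, state-by-state translation of IMCs into MDPs. For uniform intervals and fixed delay, we have determined the optimal size up to a constant factor in the exponent. For each fixed $k\ge2$, the states of Theorem 2 also separate the two kinds of delay: mean delay $k+1/n$ is possible in size $2^{n^{1/k+o(1)}}$, while sure delay $k$ requires size $2^{n^{2/(k+1)-o(1)}}$.

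These results concern exact representations. They do not bound the size of approximate or purely qualitative abstractions, or the running time of algorithms that work directly on intervals. For sure delay, the bounds on the power of $n$ in the exponent still differ by one step at precision $O(n)$, and by two steps at arbitrary precision. We leave this gap open.

## 7 Appendix

### 7.1 Proof of Lemma 1

The continuation of the scheduler after $h$ is proper. Let $q$ be the distribution it produces. Since $u|_S$ vanishes outside $S$, so does $q$.

Let $q'$ be produced by any proper scheduler from $g$. Switching to that scheduler after $h$ gives a proper scheduler from the entry, which produces $u|_S+\Pr(h)(q'-q)$. This vector is an assignment, so it is at most $u$. Hence $q'_i\le q_i$ for all $i\in S$, and therefore $q=m^g|_S$.

The vector $q$ is a weighted average of the exit distributions conditional on $h$ and on the next choice. Each of these is produced by a proper scheduler from $g$, so it is at most $m^g$. Each also vanishes outside $S$. They must therefore all equal $m^g|_S$.

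Finally, after the choice $(a,\mu)$, every $g'\in\mathrm{succ}(a)$ is reached with positive probability. By the first part, its conditional exit distribution is $m^{g'}|_S$. Each of these vectors sums to $1$, which is the first equation. Their average under $\mu$ is $m^g|_S$, which is the second. ∎

### 7.2 Proofs from Section 3

**Proof of Lemma 2.** For (a), choose $\operatorname{rank}M$ independent columns and fix all other entries of $z$. At most one choice of the remaining entries solves the system.

For (b), the columns generate a finitely generated torsion-free abelian group, which we identify with $\mathbb Z^t$. Each of the $\ell$ given sets is independent over $\mathbb Q$. Choose an integer linear map $\mathbb Z^t\to\mathbb Z^r$ under which each set remains independent. Such a map exists because the requirement is that finitely many non-zero polynomials in its entries do not vanish. Let $a_i$ be the image of column $i$.

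The event $Mz=b$ fixes the value of $\sum_iz_ia_i$. By Fourier inversion, its probability is at most

$$\int_{[0,1]^r}\prod_{i=1}^n|\cos(\pi a_i\cdot\theta)|\,d\theta .$$

Discard the factors outside the given sets $I_1,\dots,I_\ell$. Hölder's inequality then gives the bound

$$\prod_{j=1}^{\ell}\Big(\int_{[0,1]^r}\prod_{i\in I_j}\cos^\ell(\pi a_i\cdot\theta)\,d\theta\Big)^{1/\ell}.$$

A non-singular integer matrix preserves the uniform measure on $(\mathbb R/\mathbb Z)^r$. Each inner integral thus equals

$$\Big(\int_0^1\cos^\ell(\pi\theta)\,d\theta\Big)^r=\Big(2^{-\ell}\binom{\ell}{\ell/2}\Big)^r\le\ell^{-r/2}.\qquad∎$$

**Proof of Proposition 1.** Let $z$ be uniform on $\{0,1\}^n$. Call an action $a$ *rare* if $\Pr(M_az=\mathbf 1)\le2^{-R}$. The probability that $z$ solves the system of some rare action is at most $|G|\,2^{-R}=1/(2\sqrt n)$. The probability that $z$ has exactly $n/2$ ones is at least $1/\sqrt{2n}$, which is larger. Hence some tight set $S$ solves the system of no rare action.

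Fix any scheduler that produces $\frac2n\mathbf 1_S$. By Lemma 1, it uses no rare action. Write $q^g=m^g|_S$, and define

$$n_0=1,\qquad n_1=R,\qquad n_j=r\,n_{j-1}+\ell r\quad(j\ge2).$$

*Claim.* Let $h$ be a path of positive probability that ends in $g$, and let $j\ge0$. There is a set $E\subseteq[n]$ with $|E|\le n_j$ such that, conditional on $h$, the probability of being at an exit within $j$ further steps is at most $q^g(E)$.

We use induction on $j$. If $g$ is an exit, take $E=\{g\}$. If it is not and $j=0$, take $E=\emptyset$.

Otherwise, among the choices made after $h$ with positive probability, take a choice $(a,\mu)$ that maximises the probability in question. That probability is then at most $\sum_{g'}\mu(g')p_{g'}$. Here $p_{g'}$ is the corresponding probability for $j-1$ steps, after $h$ is extended by $(a,\mu)$ and $g'$. By induction, $p_{g'}\le q^{g'}(E_{g'})$ for sets with $|E_{g'}|\le n_{j-1}$.

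We next choose a set $D$ of columns of $M_a$, using the fact that $a$ is not rare.

- If $j=1$, let $D=\emptyset$. Lemma 2(a) gives $\operatorname{rank}M_a<R$.
- If $j\ge2$, let $D$ be the union of a maximal family of disjoint sets of $r$ independent columns. By Lemma 2(b), the family has fewer than $\ell$ members. Thus $|D|\le\ell r$, and the columns outside $D$ have rank at most $r-1$.

Consider the vectors $\lambda\ge0$, indexed by $\mathrm{succ}(a)$, such that

$$\sum_{g'}\lambda_{g'}q^{g'}_i=q^g_i\quad(i\notin D),\qquad\sum_{g'}\lambda_{g'}q^{g'}(D)=q^g(D).$$

Adding the equations gives $\sum_{g'}\lambda_{g'}=1$, so these vectors form a polytope. It contains $\mu$ by Lemma 1. The system has rank at most $R$ if $j=1$, and at most $r$ if $j\ge2$. The linear function $\sum_{g'}\lambda_{g'}p_{g'}$ is maximised at a vertex $\lambda$, and the number of non-zero entries of a vertex is at most the rank.

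Let $E$ be the union of $D$ and the sets $E_{g'}$ with $\lambda_{g'}>0$. Then $|E|\le n_j$. Since $E\supseteq D$, the equations give

$$\sum_{g'}\mu(g')p_{g'}\le\sum_{g'}\lambda_{g'}p_{g'}\le\sum_{g'}\lambda_{g'}q^{g'}(E)=q^g(E).$$

This proves the claim.

At the entry, the claim gives $\Pr(\tau\le k)\le2n_k/n$. Since $r\ge2$, we have $n_j+2\ell\le r(n_{j-1}+2\ell)$ for $j\ge2$. Hence $n_k\le(R+2\ell)r^{k-1}$. ∎

**Proof of Theorem 1.** (a) Note that $R\ge2$. Take $\ell=2\lceil R/2\rceil$ and $r=\lceil2R/\log R\rceil$. Then $\ell^{r/2}\ge2^R$, and Proposition 1 gives

$$\varepsilon n\le2(3R+4)\,(3R/\log R)^{k-1}.$$

It follows first that $R=\Omega(n^{1/k})$, so $\log R=\Omega(\log n)$. Substituting this back gives $R^k=\Omega(n\log^{k-1}n)$. The result follows because $\log|G|=R-O(\log n)$.

If $G$ has mean delay $d<k+1$, then Markov's inequality gives the hypothesis with $\varepsilon=1-d/(k+1)$.

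(b) We always have $d\ge1$, so we may assume that $n$ is large and that $c\le n^{1/4}$. We have $R\le(c+1)\log n$. Take $\ell=2\lceil\sqrt n/2\rceil$ and $r=\lceil4(c+1)\rceil$. Then $\ell^{r/2}\ge n^{c+1}\ge2^R$ and $R+2\ell=O(\sqrt n)$.

For $k=1+\lfloor\log n/(4\log r)\rfloor$, Proposition 1 gives an assignment for which every scheduler has $\Pr(\tau\le k)=O(n^{-1/4})\le\frac12$. Therefore $d\ge k/2=\Omega(\log n/\log c)$. ∎

### 7.3 Proofs from Section 4

**Proof of Lemma 3.** We use the existence of constant-degree lossless expanders [5], in the following form. There are constants $d\in\mathbb N$ and $\delta\in(0,\frac12)$ such that, for infinitely many $N$, some bipartite graph has these properties:

- it has $N$ left vertices, each of degree at most $d$, and at most $N/4$ right vertices;
- every set $J$ of at most $\delta N$ left vertices has at least $\frac34d|J|$ neighbours.

Put $\Delta=4d$. Split each right vertex of degree $e$ into $\lceil e/\Delta\rceil$ vertices of degree at most $\Delta$. This preserves expansion and leaves at most $N/2$ right vertices. Let $H$ be the $0/1$ matrix whose rows are their neighbourhoods.

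The real kernel of $H$ has some dimension $t\ge N/2$. Choose coordinates $x_1,\dots,x_t$ onto which the kernel projects bijectively. Append rows expressing $v_{x_{j+1}}-2v_{x_j}=0$ for $j<t$. The new kernel has dimension one. By Cramer's rule and Hadamard's inequality, it is spanned by an integer vector $w$ with entries of absolute value at most $\Delta^N$. Moreover, $w_{x_j}=2^{j-1}w_{x_1}\ne0$.

Where $w_x<0$, negate both $w_x$ and column $x$. Where $w_x=0$, delete the coordinate. Let $V$ be the set of remaining coordinates, and let $F$ be the family of non-zero rows. The kernel is still spanned by $w$, because a kernel vector can be extended by zeros. The absolute values in a row sum to at most $\Delta$, and those in a column to at most $d+3\le\Delta$. This proves properties 1 and 2.

It suffices to prove property 3 for $H$, since we can extend $v$ by zeros and undo the sign changes. Let $|J|\le\delta N$. At least $2\cdot\frac34d|J|-d|J|=d|J|/2$ rows meet $J$ in exactly one coordinate. Hence at least half of the elements of $J$ are the only element of $J$ in some row.

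Start with $J$ equal to the support of $v$, and remove all such elements in each round. The set is empty after at most $\log N+1$ rounds. If $x$ is removed by means of row $f$, then $v_x$ equals $f\cdot v$ minus at most $\Delta-1$ other entries. Each of those entries is zero or was removed earlier. By induction, an entry removed in round $j$ is an integer combination of the numbers $f\cdot v$, with total absolute coefficient at most $\Delta^j$. This is $N^{O(1)}$. ∎

**Proof of Lemma 4.** Let $e_{x,j}$ be the unit vector of successor $(x,j)$, and fix reference bijections $\pi^0_x$. We define vectors called *moves*, of two types.

1. For $x\in V$ and $j\ne1$, take $e_{x,j}-e_{x,1}$. This move is *available* if $(x,1)$ and $(x,j)$ occupy the in-slot and the out-slot of block $x$, in either order.
2. For $f\in F$, take the sum of the unit vectors that $\pi^0$ assigns to the slots of $f$, where a slot in block $x$ has the sign of $f_x$. This move is *available* if $\pi_x=\pi^0_x$ whenever $f_x\ne0$.

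A move is available with probability at least $p=(B!)^{-\Delta}$, and this event depends only on the blocks that the move touches. Each move shares a block with a bounded number of other moves. We can therefore partition the moves into a bounded number of classes, each consisting of moves of one type on pairwise disjoint sets of blocks.

Within a class, choose a maximal family of moves whose images under $M$ have pairwise distinct subset sums. Let $h$ be its size. Associate a bit with each available move of the family: for type 1 it records which of the two successors is in the in-slot, and for type 2 it is $\xi_f$.

Condition on everything except these bits. They remain independent and fair, and $\mathbf 1_S$ is a fixed vector plus the corresponding subset sum of moves. At most one outcome solves $M\mathbf 1_S=\mathbf 1$. Since availability is independent within a class,

$$2^{-R}<\mathbb E\big[2^{-\#\text{available moves of the family}}\big]\le(1-p/2)^h .$$

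Thus $h=O(R)$. By maximality, the image of every move in the class is a combination of the $h$ chosen images, with coefficients in $\{-1,0,1\}$.

Let $\Gamma$ be the set of the $O(R)$ images chosen in all classes. For $f\in F$, let $\hat f=\sum_xf_xe_{x,1}$. This vector differs from the move of $f$ by at most $\Delta$ signed moves of type 1. Therefore all the vectors

$$M(e_{x,j}-e_{x,1})\qquad\text{and}\qquad M\hat f\tag{1}$$

are integer combinations of $\Gamma$ with coefficients bounded by $\Delta+1$. By property 1 of Lemma 3, the vectors $e_{x,j}-e_{x,1}$ and $\hat f$ span a hyperplane of $\mathbb R^n$. Hence $\operatorname{rank}M\le|\Gamma|+1=O(R)$.

Now let $y=\lambda^{\mathsf T}M$ have width at most $\delta N$, and put $v_x=y_{x,1}$. Multiply the vectors in (1) by $\lambda^{\mathsf T}$. This shows that all the numbers $y_{x,j}-v_x$ and $f\cdot v$ are integer combinations, with bounded coefficients, of the reals $\lambda\cdot z$ for $z\in\Gamma$. By property 3 of Lemma 3, every $v_x$ is such a combination with coefficients at most $N^{O(1)}$. The same then holds for every $y_{x,j}$. ∎

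**Proof of Theorem 2.** Take the state defined in Section 4, with $\delta N\ge1$, and let $u$ be its vector of right endpoints. Let $G$ represent it with sure delay $k$. Put $R=\log(3|G|)$ and $\rho=(2BC+8B)R$.

*Choice of the tight set.* Call an action $a$ rare if $\Pr(M_a\mathbf 1_S=\mathbf 1)\le2^{-R}$ for the random set $S$. For a non-exit state $g$, consider the inequality

$$\operatorname{width}(m^g)\le2B\operatorname{width}(m^g|_S)+8BR.\tag{2}$$

It is trivial if $\operatorname{width}(m^g)\le8BR$. Otherwise, in each block on which $m^g$ is non-zero, the in-slot holds a non-zero entry with probability at least $1/B$. These events are independent. By the Chernoff bound, (2) fails with probability at most $\exp(-\operatorname{width}(m^g)/(8B))\le2^{-R}$.

There are at most $|G|$ actions and at most $|G|$ non-exit states, and $2|G|\,2^{-R}<1$. We can therefore fix a set $S$ that solves the system of no rare action, and that satisfies (2) for all non-exit states. Fix also a scheduler that produces $u|_S$ with $\Pr(\tau\le k)=1$. By Lemma 1, it uses no rare action.

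*A tree of small degree.* We build a tree of paths of positive probability, starting at the entry. At a path that ends in a non-exit state $g$, pick a choice $(a,\mu)$ made with positive probability. By Lemma 4, at most $CR$ rows of $M_a$ span its row space. Take the corresponding extensions of the path as its children. By Lemma 1, there are reals $\lambda_{g'}$ such that

$$m^g|_S=\Big(\sum_{\text{children }g'}\lambda_{g'}\,m^{g'}\Big)\Big|_S .\tag{3}$$

The tree has height at most $k$ and degree at most $CR\le\rho$, and its leaves are exits.

If a node at depth $k-j$ ends in $g$, then $\operatorname{width}(m^g)\le\rho^j$. Indeed, exits have width $1$. For other nodes, (2), (3) and induction give the bound $2B\cdot CR\cdot\rho^{j-1}+8BR\le\rho^j$.

*Counting generators.* The root has width $|V|>\delta N$. Hence there is $j\in\{1,\dots,k\}$ with $\rho^{j-1}\le\delta N<\rho^j$. Cut the tree at depth $k-j$. The truncated tree has at most $\rho^{k-j}$ leaves. By (3), $u|_S$ is a linear combination of their vectors $m^g|_S$.

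Consider such a leaf that is not an exit. In the full tree, it has at most $\rho$ children, each of width at most $\rho^{j-1}$. Divide them into groups of at most $\lfloor\delta N/\rho^{j-1}\rfloor$ children. The number of groups needed is at most

$$\big\lceil2\rho^j/(\delta N)\big\rceil\le3\rho^j/(\delta N).$$

The part of the sum in (3) that belongs to one group has width at most $\delta N$. It lies in the row space of $M_a$ for an action that is not rare, so it is $(CR,K)$-generated by Lemma 4. Setting entries to zero preserves this property. Thus $m^g|_S$ is $(3\rho^{j+1}/(\delta N),K)$-generated, and this also holds if $g$ is an exit. It follows that $u|_S$ is $(h,K)$-generated for

$$h=3\rho^{k+1}/(\delta N).$$

Sums of at most $N$ entries of $u|_S$ therefore take at most $(2NK+1)^h$ values. The set $S$ meets every block, so by property 2 of Lemma 3 these sums take at least $2^{N/2}$ values. We conclude that

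$$\rho^{k+1}\ge\frac{\delta N^2}{6\log(2NK+1)}=\Omega\big(n^2/\log n\big).$$

Since $\rho=O(R)$, and none of the constants depends on $k$, the theorem follows. ∎

### 7.4 Proofs from Section 5

**Proof of Lemma 5.** Let the token weights be $\omega_1\le\dots\le\omega_m$. They are powers of two, and each occurs at most $2n$ times. The *load* of a set of tokens is the vector whose $i$-th entry is the total weight of its tokens that belong to successor $i$. A *selection* is a set of tokens of total weight $b$.

The loads of selections are exactly the integer points of $P(u,b)$. At a vertex of $P(u,b)$, at most one coordinate lies strictly between its bounds, so all vertices are integral. Hence $P(u,b)$ is the convex hull of these loads.

Let $Y_p$ be the set of weights that selections can have on the first $p$ tokens. Then $Y_0=\{0\}$ and $Y_m=\{b\}$. For $p\ge1$, every element of $Y_p$ is congruent to $b$ modulo $\omega_p$, because later weights are multiples of $\omega_p$. It is also less than $4n\omega_p$. Thus $|Y_p|\le4n$.

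Let a tree node $v$ cover tokens $p+1,\dots,p'$, and let $y\in Y_p$ and $y'\in Y_{p'}$. A *filling* of $(v,y,y')$ is a subset of those tokens of weight $y'-y$. The states of the gadget are the triples with $y<y'$ that have a filling. If $v$ is a leaf, we identify the triple with the exit to which its token belongs. The entry is $(\text{root},0,b)$.

Suppose that $v$ has children $v_1,\dots,v_r$. A filling determines running totals $y=y_0\le\dots\le y_r=y'$ at their boundaries. These totals belong to the appropriate sets $Y_q$, because the filling extends to a selection with weight $y$ on the first $p$ tokens. For each tuple of totals obtained in this way, add an action that moves to $(v_j,y_{j-1},y_j)$ with probability $(y_j-y_{j-1})/(y'-y)$.

The fillings with a given tuple are exactly the unions of fillings of the children. By induction up the tree, the distributions produced from $(v,y,y')$ form the convex hull of the loads of its fillings, divided by $y'-y$. At the entry, this set is $P(u,b)/b$. By the same induction, a token of weight $\omega$ is reached from $(v,y,y')$ with probability at most $\omega/(y'-y)$.

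There are at most $(4n)^{r+1}$ tuples for $v$. If all children are leaves, a tuple is determined by $y_0$ and a subset of the children. ∎

**Proof of Lemma 6.** Consider the cone of all $(u',b')\ge0$ such that, for every $S\subseteq[n]$,

$$u(S)\ge b\ \Rightarrow\ u'(S)\ge b',\qquad u(S)\le b\ \Rightarrow\ u'(S)\le b'.$$

This is a pointed cone in $\mathbb R^{n+1}$, defined by inequalities with coefficients in $\{-1,0,1\}$. By Cramer's rule and Hadamard's inequality, its extreme rays have integer generators with entries at most $n^{n/2}$. Carathéodory's theorem writes $(u,b)=\sum_t\lambda_t(u^t,b^t)$ with at most $n+1$ of these generators.

Take $v\in\mathbb R^n$, renumber the coordinates so that $v_1\ge\dots\ge v_n$, and put $v_{n+1}=0$. For $(u',b')$ in the cone, $P(u',b')$ is non-empty, and filling the coordinates greedily gives

$$\max_{x\in P(u',b')}v\cdot x=\sum_{j=1}^n(v_j-v_{j+1})\min\{b',u'([j])\}.$$

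On the cone, this expression is linear in $(u',b')$. The two polytopes in the lemma therefore have the same support function, so they are equal. ∎

**Proof of Lemma 7.** Every combination of the stated form satisfies all bounds, and it satisfies those with an excluded endpoint strictly.

Conversely, let $q$ be an assignment. Write $q=\sum_{t=1}^m\alpha_tv^t$, where $m\le n$, all $\alpha_t$ are positive, and the $v^t$ are vertices of $P_0$. The entries of these vertices are multiples of $1/D$. For each excluded endpoint, some $v^t$ differs from it in the relevant coordinate, and hence differs from it by at least $1/D$. The average $y$ of the $v^t$ therefore lies in $P_1$.

Put $\eta=\frac12\min_t\alpha_t$. Then $x=(q-\eta y)/(1-\eta)$ is a convex combination of the $v^t$, and $q=(1-\eta)x+\eta y$. ∎

**Proof of Theorem 3.** First let the intervals be closed, say $[l_i,l'_i]$, with common denominator $D\le2^L$. Put $b=D(1-l([n]))$ and $u_i=\min\{b,D(l'_i-l_i)\}$. If $b=0$, one action suffices. Otherwise the set of assignments is $l+P(u,b)/D$.

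Given a gadget for $P(u,b)/b$, we replace each distribution $\mu$ at its entry by $l+(b/D)\mu$, where $l$ is placed on the exits. This adds no steps, and at most $n$ successors to each entry action. It remains to construct gadgets for $P(u,b)/b$. There are $m=O(nL)$ tokens. After unary nodes below the root are contracted, a tree of degree at most $r$, where $r\ge2$, gives size $m\cdot n^{O(r)}$ by Lemma 5.

(a) Use a tree of height at most $k$ and degree at most $\max\{2,\lceil m^{1/k}\rceil\}$.

(b) Apply Lemma 6 and discard the terms with $b^t=0$. The first step moves with probability $\lambda_tb^t/b$ to a gadget for $P(u^t,b^t)/b^t$. Each of these polytopes has $O(n^2\log n)$ tokens, and we use the tree from (a).

(c) Call a token *light* if its weight is at most $b/(16n^3)$. Since all weights are at most $b$, only $O(n\log n)$ tokens are not light. Place these, together with one extra leftmost leaf, in a tree of height at most $k$ and degree $O((n\log n)^{1/k})$. Replace the extra leaf by a binary tree that splits off the heaviest remaining light token at each level, or delete it if there are no light tokens.

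The $j$-th heaviest light token has depth at most $k+j$ and weight at most $2^{-\lfloor(j-1)/(2n)\rfloor}\,b/(16n^3)$. By Lemma 5,

$$\mathbb E[\tau]\le k+\frac1{16n^3}\sum_{t\ge0}(2n)^2(t+1)2^{-t}=k+\frac1n .$$

(d) Use $u=\mathbf 1$ and $b=n/2$, so that there are $n$ tokens. Put $r=\lceil(n/\log n)^{1/k}\rceil$. Divide the tokens among at most $r^{k-1}$ bottom nodes, each with at most $\lceil r\log n\rceil$ leaves. Above these nodes, use a tree of height at most $k-1$ and degree at most $r$. The two estimates in Lemma 5 give size $2^{O(r\log n)}$.

Finally, suppose that some endpoint is excluded. Build gadgets for $P_0$ and $P_1$ that share only their exits. Both sets have precision $2L$. Replace the two entries by a single entry. Give it the action $\{\lambda\mu+(1-\lambda)\mu':0<\lambda<1\}$ for every pair $\mu,\mu'$ of entry distributions, one from each gadget.

By Lemma 7 and convexity, every distribution produced is an assignment. Conversely, given schedulers that produce $x\in P_0$ and $y\in P_1$, draw $\mu$ and $\mu'$ independently according to their first choices. Choose the parameter $\lambda$, and then follow the scheduler of whichever gadget is entered. This produces $\lambda x+(1-\lambda)y$, so every assignment is produced. The delay bounds are unchanged. Pairing the entry actions affects only the constants in the exponents. ∎

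**Proof of Corollary 1.** The lower bound is Theorem 1(b), since sure delay $k$ implies mean delay $k$. For the upper bound, apply Theorem 3(b) with $k=\lceil6\log n/\log c\rceil$. Then $(n^2\log n)^{1/k}\le\sqrt c$. The size is $n^{O(\sqrt c)}$, which is at most $n^c$ when $c$ is at least a suitable constant $c_0$. ∎
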